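# Sparse Kronecker Approximation of Unstructured Covariances from One Sub-Gaussian Matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse Kronecker models allow a covariance to be estimated from a single data matrix, but their theory assumes that the model is true. We remove this assumption. Let a $p\times q$ matrix be a linear image of independent sub-Gaussian variables, let its covariance have bounded spectral norm and no other structure, and let $\log p\asymp\log q$. Fix an accuracy $\epsilon$ and an average number of nonzero entries per row of the Kronecker factors, whose supports are unknown. We construct a polynomial-time estimator whose squared Frobenius error, divided by $pq$, exceeds that of the best sum of $r$ sparse Kronecker products by $O(r\epsilon^2)$, for all $r$, with probability tending to one. When $p\asymp q$, the bound is non-asymptotic, small adversarial perturbations are tolerated, and the exponent of the running time is $O(\epsilon^{-2}\log(1/\epsilon))$. In that case any fixed moment above the second also suffices, with a larger exponent. A low-degree calculation suggests that an exponent of order $\epsilon^{-2}$ is needed. The main result extends to arrays.

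**Keywords:** Computational complexity, Kronecker approximation, Matrix data, Misspecification, Oracle inequality.

## 1. Introduction

In imaging, genomics and spatio-temporal studies, the data often consist of one matrix $X\in\mathbb R^{p\times q}$, or of very few. Suppose that $\mathrm EX=0$ and write
$$\Gamma=\mathrm{var}\{\mathrm{vec}(X)\}.$$
Leng and Pan (2018) showed that a fixed number of observations can suffice when $\Gamma=\Psi\otimes\Sigma$ with sparse, well-conditioned factors. They allow non-Gaussian data and polynomially related dimensions, and their estimator regularizes the correlation matrices of $XX^{\mathsf T}$ and $X^{\mathsf T}X$. Zhou (2014) gave a parallel theory for sparse inverse factors.

Exact separability is seldom credible. Leng and Pan ask what happens when it fails, and examine $\Gamma=\alpha\Psi\otimes\Sigma+(1-\alpha)I$ by simulation. We study the general question. If $\Gamma$ has no structure, can one matrix yield an estimate that is nearly as good as the best sparse Kronecker approximation of $\Gamma$?

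The means of the two Gram matrices do not determine this approximation. If $\Pi_1,\Pi_2$ are symmetric permutation matrices with zero diagonal and $\Gamma=(I+\rho\,\Pi_2\otimes\Pi_1)/2$, then both means are multiples of the identity, whatever $\rho$, $\Pi_1$ and $\Pi_2$ are.

Several methods allow departures from separability. Using the rearrangement of Van Loan and Pitsianis (1993), Tsiligkaridis and Hero (2013) proved an oracle inequality for sums of $r$ Kronecker products. With $n$ observations its remainder is at least of order $r(p^2+q^2)/n$, which for $n=1$ is no better than the error of the zero estimator. Puchkin and Rakhuba (2024) replace dimensions by effective ranks, Hoff et al. (2022) shrink towards a separable estimate, and Zhang et al. (2020) use banding along a known ordering. To our knowledge, no polynomial-time method has had a nontrivial oracle inequality for one matrix and unknown supports.

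Let $\mathcal K_r$ be the class of sums of $r$ sparse Kronecker products defined in Section 2. For sub-Gaussian linear models with $\|\Gamma\|_2\le1$ and $\log p\asymp\log q$, and for fixed sparsity and fixed $\epsilon$, we obtain in polynomial time an estimator that with high probability satisfies
$$\frac{\|\widehat\Gamma-\Gamma\|_F^2}{pq}\le\min_{r\ge1}\ \min_{H\in\mathcal K_r}\Big\{\frac{\|H-\Gamma\|_F^2}{pq}+80\,r\epsilon^2\Big\}.\tag{1}$$
The leading constant is one. We do not assume that $\Gamma$ is sparse, invertible or close to separable, and we need no gap between its Kronecker components.

The difficulty is computational, because the row and column supports must be found together, as in quadratic assignment. The sampling method of Arora et al. (2002) guesses logarithmically many pairs and takes quasi-polynomial time. Ding and Li (2022) showed that a constant number of guessed pairs, called seeds, suffices for matching two correlated Gaussian Wigner matrices. Li (2024) allows corruption of a small principal minor, and Huang et al. (2026) treat random geometric graphs. These analyses concern a specified joint law with a hidden permutation. We borrow the enumeration of constantly many seeds, but an unknown covariance requires a different analysis.

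There are two main steps. First, seeds are used only to discard all but a small constant fraction of the row pairs and column pairs. When $p\asymp q$, this already makes the noise of a convex least squares problem small in spectral norm. Second, when $p\gg q$, products of seed columns compress the data to $q\times q$ matrices. We show that their covariances remain bounded, up to a negligible error, whatever the dependence between rows.

We write $\|\cdot\|_F$, $\|\cdot\|_2$ and $\|\cdot\|_*$ for the Frobenius, spectral and nuclear norms, and $\|\cdot\|$ for the Euclidean norm. The largest absolute entry of $M$ is $|M|_{\max}$. Its largest absolute row or column sum is $|M|_\diamond$, so that $\|M\|_2\le|M|_\diamond$. Row pairs are denoted by $e=(i,i')$ and column pairs by $f=(j,j')$. A vector indexed by column pairs is identified with a $q\times q$ matrix. In a set of pairs, the *degree* of an index is the number of pairs containing it, and the *width* is the largest number of pairs with the same first index. The matrix $M_{EF}$ agrees with $M$ on $E\times F$ and is zero elsewhere. The constants $c,C$ may change from line to line.

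Section 2 defines the estimator, Section 3 states the theory and treats arrays, and Section 4 concludes. The proofs are in the Appendices.

## 2. Kronecker approximation by masks

We use the following model.

**Condition (A).** $\mathrm{vec}(X)=Ts$, where $T$ is any matrix with $pq$ rows and the coordinates $s_\ell$ of $s$ are independent, with mean zero and variance one.

Thus $\Gamma=TT^{\mathsf T}$. Every centred Gaussian matrix is covered. In the model of Leng and Pan (2018), $T$ is itself a Kronecker product.

Fix $d_1,d_2\ge1$ and $0<\epsilon\le1/2$, and put $d=d_1d_2$ and $D=d/\epsilon^2$. Let $\mathcal K_r$ consist of all sums $\sum_{a=1}^r\Psi_a\otimes\Sigma_a$ in which the $\Sigma_a$ vanish outside a common set of at most $d_1p$ entries and the $\Psi_a$ outside a common set of at most $d_2q$ entries. These sets are arbitrary, and the factors need not be symmetric.

The rearrangement of a $pq\times pq$ matrix $H$ is the $p^2\times q^2$ matrix
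$$\mathcal R(H)_{(i,i'),(j,j')}=H_{(i,j),(i',j')}.$$
It maps Kronecker products to matrices of rank at most one. Write $M^\sharp=\mathcal R^{-1}(M)$, and use the same notation for $q^2\times q^2$ matrices. Then $(U\otimes V)^\sharp=\mathrm{vec}(U)\mathrm{vec}(V)^{\mathsf T}$. Put
$$A=\mathcal R(\Gamma),\qquad \widehat A=X\otimes X,$$
so that $\mathrm E\widehat A=A$.

A *mask* $(G,G')$ consists of a set $G$ of row pairs and a set $G'$ of column pairs. Given a list of masks, solve for each of them the convex problem
$$\min_M\|M-\widehat A\|_F^2\quad\text{s.t.}\quad M=M_{GG'},\quad \|M\|_*\le\sqrt{pq}/\epsilon,\quad \|M^\sharp\|_2\le D^2/\epsilon.\tag{2}$$
Let $\widehat M$ be the solution with the smallest value. The estimator $\widehat\Gamma$ is the Frobenius projection of $\widehat M^\sharp$ onto $\{H:0\preceq H\preceq I\}$. We use one of two lists. Ties are always broken by a fixed rule.

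**The first list, for comparable dimensions.** The parameters are $\delta>0$ and an integer $K$. Put $R=\lceil2/\epsilon^2\rceil$ and $\Lambda=\delta\mathbb Z\cap[-1/\delta,1/\delta]$. Let $Y$ be the data rounded entrywise to the nearest point of $\Lambda$.

For each set $J$ of at most $2K$ column pairs and all weights $c^1,\dots,c^R\in\Lambda^J$, start from
$$\Big\{(i,i'):\ \max_{a\le R}\Big|\sum_{(j,j')\in J}c^a_{jj'}Y_{ij}Y_{i'j'}\Big|\ge1\Big\}.\tag{3}$$
While some degree exceeds $\delta p$, delete an index of largest degree together with all its pairs. The result is a candidate for $G$. Candidates for $G'$ are obtained in the same way from $Y^{\mathsf T}$. The list consists of all combinations.

**The second list, for $p$ much larger than $q$.** The parameters are an even integer $k$, an integer $N$ and a number $\tau>0$. Put $m=k+2$. A seed is now a tuple $I=((j_1,j_1'),\dots,(j_k,j_k'))$. Define the $q\times q$ matrix
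$$S_I=\frac1{\sqrt p}\sum_{i=1}^pX_{ij_1}\cdots X_{ij_k}\,X_{i\cdot}^{\mathsf T}X_{i\cdot}.$$
Define $S_I'$ in the same way from $j_1',\dots,j_k'$, and put $M_I=S_I\otimes S_I'$. For $N$-tuples of $q^2\times q^2$ matrices, let
$$\|(\Delta_a)\|_{\mathcal C}=\sup_{H\in\mathcal C}\frac1{Nq^2}\sum_{a=1}^N|\langle H,\Delta_a\rangle|,\qquad \mathcal C=\{H:\|H\|_*\le q,\ |H^\sharp|_\diamond\le1\}.$$
The set $\mathcal C$ is related to the sparse principal component relaxation of d'Aspremont et al. (2007). Each choice of seeds $I_1,\dots,I_N$ gives one mask, as follows.

1. Minimize $\|(M_{I_a}-\widehat B_a)\|_{\mathcal C}$ subject to $\|\widehat B_a^\sharp\|_2\le m!$ for all $a$. Form the $q^2\times Nq^2$ matrix $\mathbf B=N^{-1/2}(\widehat B_1,\dots,\widehat B_N)$.
2. Let $G'$ index the rows of $\mathbf B$ with norm at least $\tau\sqrt q$.
3. Let $P$ project onto the left singular vectors of $\mathbf B_{G'\cdot}$ with singular value at least $\tau q$.
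4. For each $i$, put in $G$ the $n_0=\lceil32D/\epsilon^2\rceil$ pairs $e=(i,i')$ with the largest $\|\widehat A_{e\cdot}P\|$.

For fixed parameters, both lists have polynomial length and all the optimization problems are semidefinite programs of polynomial size. We treat them as solved exactly. The proofs leave room for inverse-polynomial numerical error.

## 3. Theory

By transposing, we may assume that $p\ge q$. The remaining conditions involve known constants $b,\kappa\ge1$.

**Condition (B).** $\|\Gamma\|_2\le1$.

**Condition (C).** $q\le p\le q^b$.

**Condition (D).** $\mathrm P(|s_\ell|>t)\le2\exp(-t^2/\kappa^2)$ for all $\ell$ and $t>0$.

Any known upper bound on $\|\Gamma\|_2$ reduces to (B) by rescaling. Condition (C) is the growth regime of Leng and Pan (2018). Condition (D) is stronger than their moment assumption, and Corollary 1 relaxes it for comparable dimensions.

**Theorem 1.** *Fix $d_1,d_2,\epsilon,b$ and $\kappa$. There is an estimator, computed from one matrix in time polynomial in $pq$, that under (A)–(D) satisfies (1) with probability tending to one as $q\to\infty$. The convergence is uniform over $p$, $T$ and the distribution of $s$.*

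The estimator uses the first list when $p<N^5q$ and the second otherwise, for a constant $N$ chosen in Appendix C. The example in the Introduction belongs to $\mathcal K_2$. So does $\alpha\Psi\otimes\Sigma+(1-\alpha)I$ with sparse covariance factors. For these models the right side of (1) is at most $160\epsilon^2$.

For comparable dimensions we have a more precise statement.

**Theorem 2.** *There are absolute constants $C_1,C_2$ with the following property. Assume (A), (B), (D) and $q\le p\le\gamma q$. Put*
$$\delta=\Big(\frac{\epsilon}{\kappa\gamma d}\Big)^{C_1},\quad L=\log\frac1\delta,\quad K=\lceil C_2\kappa^4DL\rceil,\quad \eta=\Big(\frac{\epsilon^2}{1000DL}\Big)^2,$$
*and suppose that $q\ge\delta^{-5}$. With probability at least $1-\exp(-\sqrt q)$, simultaneously for every $\widetilde X$ with $\|\widetilde X-X\|_F\le\eta\sqrt{pq}$, the estimator computed from $\widetilde X$ with the first list satisfies (1).*

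*Up to a factor independent of $p$ and $q$, the running time is $(pq)^{O(K)}$, where*
$$K=O\Big(\frac{\kappa^4d_1d_2}{\epsilon^2}\log\frac{\kappa\gamma d_1d_2}{\epsilon}\Big).$$

The tolerance $\eta$ depends on $\kappa$ only through a logarithm. Heavy tails can therefore be treated as a perturbation.

**Corollary 1.** *Fix $d_1,d_2,\epsilon,\gamma$ and $\alpha,C_0>0$. Assume (A), (B), $q\le p\le\gamma q$ and $\max_\ell\mathrm E|s_\ell|^{2+\alpha}\le C_0$. Then a polynomial-time estimator satisfies (1) with probability tending to one as $q\to\infty$.*

For fixed $\epsilon$, the remainder in (1) does not vanish. Theorem 2 allows $\epsilon$ to be a small negative power of $q$, but the running time is then superpolynomial. The next result is evidence that such a trade-off is needed even for correctly specified models.

Let $p=2q$, and let $\sqrt2X$ consist of two $q\times q$ matrices $U,U'$, one above the other. Under $\mathrm P_0$ they are independent standard Gaussian matrices. Under $\mathrm P_1$,
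$$U'=\rho\,\Pi_1U\Pi_2^{\mathsf T}+\sqrt{1-\rho^2}\,Z,$$
where $U,Z$ are standard Gaussian, $\Pi_1,\Pi_2$ are uniform signed permutation matrices, and all four are independent. Given $\Pi_1$ and $\Pi_2$, the covariance satisfies (B), lies in $\mathcal K_3$ with $(d_1,d_2)=(2,3)$, and has $\|\Gamma-I/2\|_F^2=\rho^2pq/4$. Any estimator satisfying (1) with $\epsilon=\rho/64$ therefore distinguishes $\mathrm P_0$ from $\mathrm P_1$.

**Proposition 1.** *For every $q$, every $\rho\in(0,1)$ and every polynomial $g$ in $X$ of degree at most $1/(2\rho^2)$,*
$$|\mathrm E_1g-\mathrm E_0g|\le\sqrt{\mathrm{var}_0(g)}.$$

This is a variant of a calculation of Ding et al. (2023) for correlated graphs. Under the low-degree heuristic (Kunisky et al., 2019), it suggests that the dependence of $K$ on $\epsilon$ is optimal up to logarithms. It is a bound for polynomials, and does not prove a lower bound for all algorithms.

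### 3.1. Array data

Let $X\in\mathbb R^{p_1\times\cdots\times p_n}$, where the order $n\ge2$ is fixed and $\max_tp_t\le(\min_tp_t)^b$. Consider sums $\sum_{a\le r}\Sigma_{na}\otimes\cdots\otimes\Sigma_{1a}$ whose mode-$t$ factors share a support of size at most $d_tp_t$, with each $d_t$ fixed.

Unfold $X$ so that its smallest mode indexes the columns. Condition (C) then holds with exponent $b(n-1)$. Each such sum belongs to $\mathcal K_r$, with row sparsity parameter equal to the product of the $d_t$ of the other modes. Under (A), (B) and (D), Theorem 1 therefore gives (1) for this class in polynomial time, with $\prod_tp_t$ in place of $pq$.

## 4. Conclusion

Under Conditions (A)–(D), one matrix is enough to compete with sparse Kronecker approximations of an unstructured covariance, to any fixed accuracy and in polynomial time. The exponents are far too large for practical use, and the output need not belong to $\mathcal K_r$. For an exactly separable covariance, the estimator of Leng and Pan (2018) is much cheaper and has a smaller error bound. We do not know whether the exponent and the robustness in Theorem 2 persist when $p/q\to\infty$.

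## Appendix A: Least squares and noise bounds

Both theorems are proved in two steps.

1. We show that the noise in (2) is small for every mask on the list.
2. We show that one mask retains almost all of the part of $A$ used by a given competitor.

Lemma 1 shows that these two properties suffice. Lemmas 2–4 supply the noise bounds.

The rows and columns of $A^\sharp$ have norm at most one, so
$$|A|_{\max}\le1,\qquad\|A_{e\cdot}\|^2\le q,\qquad\sum_{e\ni i}\|A_{e\cdot}\|^2\le2q,\qquad\|A\|_F^2\le pq.\tag{4}$$
The same bounds hold for columns, with $p$ and $q$ exchanged. Call $(E,F)$ *regular* if $|E|\le d_1p$, $|F|\le d_2q$ and all degrees are at most $D$.

**Lemma 1.** *For each $H\in\mathcal K_r$ there is a regular $(E,F)$, depending only on $H$, with the following property. Suppose that every $M$ that is feasible in (2) for some listed mask satisfies*
$$|\langle M,\widehat A-A\rangle|\le\epsilon^2pq,\tag{5}$$
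*and that some listed mask satisfies*
$$\|A_{E\setminus G,\,F\cap G'}\|_2+\|A_{E,\,F\setminus G'}\|_2\le3\epsilon\sqrt{pq}.\tag{6}$$
*Then $\|\widehat\Gamma-\Gamma\|_F^2\le\|H-\Gamma\|_F^2+77r\epsilon^2pq$. Any other input matrix may replace $\widehat A$ in (2) and (5).*

*Proof.* Let $\bar E,\bar F$ be the common supports of the factors of $H$. Obtain $E,F$ by removing all pairs that contain an index of degree greater than $D$. There are at most $2\epsilon^2p$ such row indices and $2\epsilon^2q$ such column indices. By (4),
$$\|A_{\bar E\bar F}-A_{EF}\|_F^2\le8\epsilon^2pq.$$

Let $M_0$ retain those of the $r$ leading singular components of $A_{\bar E\bar F}$ whose singular values exceed $\epsilon\sqrt{pq}$. By the Eckart–Young theorem,
$$\|M_0-A\|_F^2\le\|H-\Gamma\|_F^2+r\epsilon^2pq.$$
Also $\|M_0\|_*\le\sqrt{pq}/\epsilon$. Since $M_0=A_{\bar E\bar F}M_0^+A_{\bar E\bar F}$, where $M_0^+$ is the pseudoinverse, (4) gives $|M_0|_{\max}\le1/\epsilon$.

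Let $M_1$ be the restriction of $M_0$ to $(E\cap G)\times(F\cap G')$. Each row and column of $M_1^\sharp$ has at most $D^2$ nonzero entries, so $M_1$ is feasible. Let $A'$ be the restriction of $A$ to the rest of $\bar E\times\bar F$. By (6), $\|A'\|_2\le6\epsilon\sqrt{pq}$. The matrix $\Delta=M_0-M_1$ has rank at most $2r$, and hence
$$\|M_1-A\|_F^2-\|M_0-A\|_F^2=2\langle A',\Delta\rangle-\|\Delta\|_F^2\le2r\|A'\|_2^2\le72r\epsilon^2pq.$$
Optimality of $\widehat M$ and (5) give $\|\widehat M-A\|_F^2\le\|M_1-A\|_F^2+4\epsilon^2pq$. The final projection does not increase the error. ∎

We apply Lemma 1 to a minimizer of the right side of (1). The pair $(E,F)$ is then deterministic.

The next lemma combines standard decoupling (de la Peña and Giné, 1999) with a comparison principle (Ledoux and Talagrand, 1991, Lemma 4.6). The principle concerns two sequences of independent symmetric variables with $\mathrm P(|\xi_\ell|>t)\le C\,\mathrm P(|\zeta_\ell|>t)$ for all $\ell,t$, where $C\ge1$. It states that every $L^h$ norm, $h\ge1$, of $\sum\xi_\ell v_\ell$ is at most $C$ times that of $\sum\zeta_\ell v_\ell$, for vectors $v_\ell$ in any seminormed space.

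Write $x=\mathrm{vec}(X)$. For an $n$-linear map $\Phi$, expand $\Phi(x,\dots,x)$ in monomials $s_{\ell_1}\cdots s_{\ell_n}$. Let $\Phi^{\ne}$ be the part in which all indices are distinct.

**Lemma 2.** *Assume (A), (B) and (D). Let $\Phi$ take values in a seminormed space, and let $z_1,\dots,z_n$ be independent standard Gaussian vectors. For all $h\ge1$,*
$$\|\Phi^{\ne}\|_{L^h}\le(Cn\kappa)^n\|\Phi(z_1,\dots,z_n)\|_{L^h}.$$
*If $n=2$, then also $\|\Phi(x,x)-\mathrm E\Phi(x,x)\|_{L^h}\le C\kappa^2\|\Phi(z_1,z_2)\|_{L^h}$. The constant $C$ is absolute.*

*Proof.* Colour the coordinates of $s$ independently and uniformly with $n$ colours, and let $P_t$ project onto colour $t$. Then $\Phi^{\ne}$ is $n^n$ times the average of $\Phi(TP_1s,\dots,TP_ns)$ over colourings. For a fixed colouring the arguments are independent. By Jensen's inequality we may replace them by $Ts^{(1)},\dots,Ts^{(n)}$, where the $s^{(t)}$ are independent copies of $s$.

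Symmetrization and the comparison principle replace each $s^{(t)}$ by a standard Gaussian vector $g_t$, at the cost of a factor $C\kappa$. Finally, $Tg_t$ is a conditional expectation of a standard Gaussian vector, because $TT^{\mathsf T}\preceq I$. This proves the first claim.

For the second claim it remains to bound $\sum_\ell(s_\ell^2-1)\Phi(T_{\cdot\ell},T_{\cdot\ell})$. Symmetrization and the comparison principle replace $s_\ell^2-1$ by $C\kappa^2g_{1\ell}g_{2\ell}$. The sum $\sum_\ell g_{1\ell}g_{2\ell}\Phi(T_{\cdot\ell},T_{\cdot\ell})$ is the average of $\Phi(Tg_1,Tg_2)$ over simultaneous sign changes of the coordinates of $g_1$ and $g_2$. Jensen's inequality completes the proof. ∎

The following trace comparison is in the style of Haagerup and Thorbjørnsen (1999) and Pisier (2014). Franks et al. (2021) use such an argument for Kronecker likelihoods.

**Lemma 3.** *Let $U_a,V_a$ be matrices with $p$ rows, where each $U_a$ has nonnegative entries and $\|V_a\|_2\le\zeta$. For independent standard normal $g_a$ and every integer $n\ge1$,*
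$$\mathrm E\Big\|\sum_ag_aU_a\otimes V_a\Big\|_2^{2n}\le p^2\zeta^{2n}\,\mathrm E\Big\|\sum_ag_aU_a\Big\|_2^{2n}.$$

*Proof.* Put $W=\sum g_aU_a\otimes V_a$ and $W_0=\sum g_aU_a$. Each term in the expansion of $\mathrm E\,\mathrm{tr}(WW^{\mathsf T})^n$ is a product of a Gaussian moment, a trace of $U$'s and a trace of $V$'s. The first two factors are nonnegative, and the third is at most $p\zeta^{2n}$ in absolute value. Thus
$$\mathrm E\,\mathrm{tr}(WW^{\mathsf T})^n\le p\zeta^{2n}\,\mathrm E\,\mathrm{tr}(W_0W_0^{\mathsf T})^n,$$
which implies the claim. ∎

**Lemma 4.** *Assume (A), (B) and (D). Let $\mathcal G$ be a deterministic family of at most $\exp(u)$ masks, where $u\ge p\ge q$. Suppose their row and column widths are at most $m_1\in[1,p]$ and $m_2\in[1,q]$. Put*
$$\beta=m_1\{1+\log(p/m_1)\}+m_2\{1+\log(q/m_2)\}.$$
*With probability at least $1-\exp(-\beta)$,*
$$\max_{(G,G')\in\mathcal G}\|(\widehat A-A)_{GG'}\|_2\le C\kappa^2\sqrt{u\beta}.$$

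*Proof.* The left side is a seminorm of $\widehat A-A$. By Lemma 2 and Markov's inequality, it suffices to bound by $C\sqrt{u\beta}$ the $L^\beta$ norm of the same seminorm of $Z\otimes Z'$, where $Z,Z'$ are independent standard Gaussian matrices.

Let $\zeta$ be the largest spectral norm of a submatrix of $Z'$ with at most $m_1$ rows and $m_2$ columns. There are at most $\exp(\beta)$ such submatrices, so Gaussian concentration gives $\|\zeta\|_{L^\beta}\le C\sqrt\beta$.

Block $(i,j)$ of $(Z\otimes Z')_{GG'}$ equals $Z_{ij}V_{ij}$, where $V_{ij}$ is such a submatrix padded with zeros. Condition on $Z'$ and apply Lemma 3 with $n=\lceil u\rceil$, taking the matrix units as the $U$'s. This gives
$$\Big\{\mathrm E_Z\max_{\mathcal G}\|(Z\otimes Z')_{GG'}\|_2^{2n}\Big\}^{1/(2n)}\le\zeta\,\{\exp(u)\,p^2\,\mathrm E\|Z\|_2^{2n}\}^{1/(2n)}\le C\zeta\sqrt u.$$
Since $\beta\le2n$, the required bound follows. ∎

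## Appendix B: Comparable dimensions

We use the Hanson–Wright inequality (Vershynin, 2018, Theorem 6.2.1). Under (A), (B) and (D) it gives
$$\mathrm P\big(|x^{\mathsf T}Hx-\mathrm Ex^{\mathsf T}Hx|\ge t\big)\le2\exp\Big\{-c\min\Big(\frac{t^2}{\kappa^4\|H\|_F^2},\frac t{\kappa^2\|H\|_2}\Big)\Big\}.\tag{7}$$

**Proof of Theorem 2.** We choose $C_2$ large first, and then $C_1$. Any fixed product of $K,R,D,L,\kappa,\gamma,1/\epsilon$ and $1/\eta$ is less than $\delta^{-1/4}$ once $C_1$ is large enough. We use this without further comment. We keep the notation $\widehat A=X\otimes X$ and work on the event $\|X\|_F^2\le2pq$. By (7), this event fails with probability at most $2\exp(-cpq/\kappa^4)$.

*Step 1: noise on the masks.* A candidate $G$ is determined by $4K$ vectors in $\Lambda^p$ and $2KR$ weights in $\Lambda$, and similarly for $G'$. Whatever the input, the listed masks therefore belong to a deterministic family of size $\exp(CKLp)$. Their widths are at most $\delta p$ and $\delta q$. By Lemma 4, except with probability $\exp(-\delta p)$, all of them satisfy
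$$\|(\widehat A-A)_{GG'}\|_2\le C\kappa^2L\sqrt{K\delta\gamma}\,\sqrt{pq}\le\tfrac12\epsilon^3\sqrt{pq}.$$
For feasible $M$, the last constraint in (2) gives
$$|\langle M,\widetilde X\otimes\widetilde X-\widehat A\rangle|\le4\eta pq\,D^2/\epsilon\le\tfrac12\epsilon^2pq.$$
Together with the nuclear norm constraint, these bounds prove (5) for the input $\widetilde X\otimes\widetilde X$.

It remains to find a candidate $G$ with
$$\|A_{E\setminus G,\,F}\|_2^2\le2\epsilon^2pq.\tag{8}$$
The argument below applies equally to $X^{\mathsf T}$, and the two conclusions imply (6).

*Step 2: test vectors.* We use an energy increment, as in the weak regularity lemma of Frieze and Kannan (1999). Start with $E_0=\emptyset$. While $\|A_{E\setminus E_0,F}\|_2>\epsilon\sqrt{pq}$, take a leading right singular vector $w$, scaled so that
$$\|w\|^2=\frac{18d_1}{\epsilon^2q}.$$
The singular vector equation and (4) give $|w|_{\max}\le5d_1/(\epsilon^2q)$. Move into $E_0$ all $e\in E\setminus E_0$ with $|(Aw)_e|\ge3$.

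Before the move, $\sum_{e\in E\setminus E_0}(Aw)_e^2>18d_1p$. The pairs left behind contribute at most $9d_1p$ to this sum. Hence the rows of $A$ that are moved have total squared norm at least $\epsilon^2pq/2$, and the process stops within $R$ steps.

We obtain vectors $w^1,\dots,w^R$, adding zero vectors if needed. Each $e\in E_0$ has $\max_a|(Aw^a)_e|\ge3$, and $\|A_{E\setminus E_0,F}\|_2\le\epsilon\sqrt{pq}$. For (8) it now suffices to show that
$$\|A_{E_0\setminus G,\,F}\|_F^2\le\epsilon^2pq.\tag{9}$$

*Step 3: random seeds.* Put each $f\in F$ in $J$ independently with probability $\pi=K/(d_2q)$. Set $c^a_f=w^a_f1\{f\in J\}/\pi$ and $\nu=36D/K$. Then
$$|c^a|_{\max}\le\nu,\qquad\mathrm E\|c^a\|^2\le\nu/2,\qquad1/\nu\ge C_2\kappa^4L/36.$$
By Bernstein's inequality and $|A|_{\max}\le1$, each of the events $\|c^a\|^2>\nu$ and $|(Ac^a-Aw^a)_e|>1$ has probability at most $2\exp(-c/\nu)\le\delta$. The probability that two distinct members of $J$ share an index is at most $DK^2/q$. Consequently, with probability at least $0.9$ over $J$:

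- $|J|\le2K$, and no two members of $J$ share an index;
- each $c^a$, viewed as a matrix, has $\|c^a\|_F^2\le\nu$ and $\|c^a\|_2\le\nu$;
- all but $\sqrt\delta\,p$ pairs $e\in E_0$ have $\max_a|(Ac^a)_e|\ge2$.

Call such a $J$ good. For good $J$, (4) gives $\|Ac^a\|\le2K\nu\sqrt p$. Thus at most $R\delta^2p^2$ pairs have $\max_a|(Ac^a)_e|>1/4$.

*Step 4: noise in (3).* Fix a good $J$. Call $e$ *noisy* if $|((\widehat A-A)c^a)_e|>1/4$ for some $a$. A *matching* is a set of pairs with distinct first indices and distinct second indices.

Fix $a$ and a matching, and put $t=\lceil\delta^2p\rceil$. A signed sum of $t$ variables $((\widehat A-A)c^a)_e$ from the matching is a centred quadratic form. Its matrix is $c^a\otimes W$, where $\|W\|_2=1$ and $\|W\|_F^2=t$. By (7), the probability that at least $t$ of these variables exceed $1/4$ in absolute value is at most
$$2\binom pt2^t\exp\{-ct/(\kappa^4\nu)\}\le2\exp(-t),$$
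provided $C_2$ is large.

The set of all pairs is a union of $p$ matchings. By König's theorem, $E_0$ is a union of at most $D$ matchings. Hence, except with probability $\zeta=2R(p+D)\exp(-\delta^2p)$, there are at most $R\delta^2p^2$ noisy pairs, and at most $RD\delta^2p$ of them lie in $E_0$.

By Fubini's theorem and Markov's inequality, with probability at least $1-10\zeta$ over $X$, the good sets $J$ for which both counts hold have probability at least $0.8$. Fix such an $X$ and any admissible $\widetilde X$.

*Step 5: perturbation and rounding.* Let $\mathcal J$ be the set of columns occurring in $J$. Each column belongs to it with probability at most $DK/q$. Call row $i$ *spoiled* if
$$\|(\widetilde X-X)_{i\mathcal J}\|^2>K\eta^{3/2}\quad\text{or}\quad\|X_{i\mathcal J}\|^2>K\eta^{-1/2}.$$
The expected number of spoiled rows is at most $3D\sqrt\eta\,p$. We can therefore fix a $J$ as in Step 4 with at most $\sigma p$ spoiled rows, where $\sigma=6D\sqrt\eta$. Round its weights to $\Lambda$.

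An unspoiled row satisfies $\|(Y-X)_{i\mathcal J}\|\le2\sqrt K\eta^{3/4}$ and $\|Y_{i\mathcal J}\|\le3\sqrt K\eta^{-1/4}$. For a pair $e$ of unspoiled rows, each sum in (3) thus differs from $(\widehat Ac^a)_e$ by at most
$$8\nu K\sqrt\eta+9\delta K\eta^{-1/2}\le1/4.$$
It follows that the set (3) contains at most $2R\delta^2p^2$ pairs of unspoiled rows. It also contains all but $(\sqrt\delta+RD\delta^2)p$ of the pairs of unspoiled rows in $E_0$.

*Step 6: deletion.* While more than $4R\delta^2p^2$ pairs remain, at least half of them contain a spoiled index. Each deletion then removes at least a fraction $1/(2\sigma p)$ of the remaining pairs. This phase has at most $4\sigma Lp+1$ steps. Every later deletion removes more than $\delta p$ pairs, so there are at most $4R\delta p$ further steps.

By (4), a spoiled or deleted index contributes at most $2q$ to the left side of (9), and any other missing pair contributes at most $q$. The total is at most
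$$\{2\sigma+8\sigma L+10R\delta+\sqrt\delta+RD\delta^2\}\,pq\le\epsilon^2pq.$$
This proves (9).

Since $\delta^2q\ge q^{3/5}$, the failure probabilities sum to at most $\exp(-\sqrt q)$. None of the exceptional events depends on $\widetilde X$, and Lemma 1 gives (1). The list has at most $|\Lambda|^{4KR}(pq)^{O(K)}$ members, which gives the running time. ∎

**Proof of Corollary 1.** We may assume $\alpha\le2$. Let $s_\ell'$ be $s_\ell1\{|s_\ell|\le t\}$ minus its mean, and put $\omega=C_0t^{-\alpha}$. Then $1-2\omega\le\mathrm{var}(s_\ell')\le1$. Define $X'$ by $\mathrm{vec}(X')=Ts'$. For large $t$, after rescaling the coordinates of $s'$, it satisfies (A), (B) and (D) with $\kappa=Ct$. Its covariance $\Gamma'$ has $\|\Gamma'-\Gamma\|_2\le2\omega$.

The quadratic form $\|T(s-s')\|^2$ has mean at most $\omega pq$. Its off-diagonal part has variance $O(pq)$. Its diagonal part is a weighted sum of independent variables with bounded moments of order $1+\alpha/2$, and the weights lie in $[0,1]$ with sum at most $pq$. The central absolute moment of that order is therefore $O(pq)$. Hence $\|X-X'\|_F^2\le2\omega pq$ with probability tending to one.

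As $t$ grows, $\omega$ decays polynomially and $\eta$ only logarithmically. Fix $t$ with $2\omega\le\eta^2$. Apply the proof of Theorem 2 to $X'$, with input $\widetilde X=X$ and with $H$ a minimizer in (1). It gives the bound of Lemma 1 for $\Gamma'$.

Both $H$ and $\widehat\Gamma$ are within $\sqrt{pq}$ of $\Gamma$ in Frobenius norm. Replacing $\Gamma'$ by $\Gamma$ therefore costs at most $12\omega pq\le3\epsilon^2pq$. ∎

## Appendix C: Unequal dimensions

Let $k$ be the smallest even integer with $k\ge2b$, and let $m=k+2$. The constants $\tau$ and $N$ are chosen below. Theorem 2 covers $p<N^5q$, so assume $p\ge N^5q$. Limits are taken as $q\to\infty$ with the parameters fixed, and are uniform over the model.

Let $(E,F)$ be given by Lemma 1, and add all diagonal pairs to $F$. This only strengthens (6). Now $q\le|F|\le2dq$, and the degrees in $F$ are at most $2D$. Draw $I_1,\dots,I_N$ independently and uniformly from $F^k$, and write $\mathrm E_I$ for expectation over seeds alone.

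**Lemma 5.** *There are deterministic matrices $B_I$ with $\|B_I^\sharp\|_2\le m!$, and a constant $C_*$ depending only on $k$ and $\kappa$, such that for each fixed $N\ge2\cdot3^k$, with probability tending to one,*
$$\Xi:=\mathrm E_I\|(M_{I_a}-B_{I_a})\|_{\mathcal C}\le C_*N^{-1/2}.$$

*Proof.* The definition of $\mathcal C$ gives three bounds:
$$\|(\Delta_a)\|_{\mathcal C}\le\min\Big\{\frac{\sum_a\|\Delta_a^\sharp\|_*}{Nq^2},\ \ \max_a|\Delta_a|_{\max},\ \ \max_{\varepsilon\in\{\pm1\}^N}\frac{\|\sum_a\varepsilon_a\Delta_a\|_2}{Nq}\Big\}.\tag{10}$$
We split $M_I-B_I$ into three parts, according to how indices of $s$ repeat.

The entries of $S_I$ and $S_I'$ have the form $S_{\mathbf j}=p^{-1/2}\sum_iX_{ij_1}\cdots X_{ij_m}$. The coefficient tensor of $S_{\mathbf j}$, as a polynomial in $s$, is
$$\phi^0_{\mathbf j}=(T^{\mathsf T})^{\otimes m}\,\frac1{\sqrt p}\sum_i\mathbf e_{ij_1}\otimes\cdots\otimes\mathbf e_{ij_m},\tag{11}$$
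where the $\mathbf e_{ij}$ form the standard basis of $\mathbb R^{pq}$. These tensors are the images of an orthonormal family under a contraction. Thus $\mathrm{vec}(S_I^{\ne})$ and $\mathrm{vec}(S_I'^{\ne})$ are centred, with covariance at most $m!\,I$. Hence
$$B_I=\mathrm E(S_I^{\ne}\otimes S_I'^{\ne})$$
satisfies $\|B_I^\sharp\|_2\le m!$.

*Step 1: repetitions within one factor.* Let $T_i$ be the block of $T$ that produces row $i$ of $X$. Put $Q_{ii'}=T_i^{\mathsf T}T_{i'}/q$ and $\theta_{ii'}=\mathrm{tr}\,Q_{ii'}$. Then $\|Q_{ii'}\|_F\le q^{-1/2}$. Also $\sum_{i'}\theta_{ii'}^2\le1$, because $(\theta_{ii'})=\mathrm EXX^{\mathsf T}/q$ is a contraction. Direct expansion gives
$$q^{-m}\sum_{\mathbf j}\mathrm ES_{\mathbf j}^2=\frac1p\sum_{i,i'}\mathrm E(s^{\mathsf T}Q_{ii'}s)^m,$$
$$q^{-m}\sum_{\mathbf j}\mathrm E(S_{\mathbf j}^{\ne})^2=\frac1p\sum_{i,i'}\ \sum_{\sigma\in\mathfrak S_m}\ \sum_{\ell_1,\dots,\ell_m\ \mathrm{distinct}}\ \prod_{t=1}^mQ_{ii'}(\ell_t,\ell_{\sigma(t)}).$$
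We claim that in both formulas the $(i,i')$ term equals
$$\theta_{ii'}^m+O\Big(\sum_{u=1}^m|\theta_{ii'}|^{m-u}q^{-u/2}\Big).\tag{12}$$
For the first formula this follows from the Hanson–Wright inequality applied to $s$.

For the second, expand the indicator $\prod_{t<t'}(1-1\{\ell_t=\ell_{t'}\})$ of distinctness. This gives boundedly many unrestricted sums. Each corresponds to a directed multigraph with $m$ edges, in which every vertex has equal indegree and outdegree, and each factorizes over connected components.

A component consisting of one loop contributes $\theta_{ii'}$. In a component with $u\ge2$ edges, every summation index occurs in at least two factors. Repeated use of the Cauchy–Schwarz inequality bounds its contribution by $\|Q_{ii'}\|_F^u$. Only the identity permutation with no identifications gives $m$ separate loops. This proves (12).

After summation over $i'$, the error terms in (12) with $u\le m-2$ total $O(q^{-1/2})$. The other two total $O(pq^{-(m-1)/2})$, which is $O(q^{-1/2})$ by (C). Since $S_{\mathbf j}-S_{\mathbf j}^{\ne}$ is orthogonal to $S_{\mathbf j}^{\ne}$,
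$$q^{-m}\sum_{\mathbf j}\mathrm E(S_{\mathbf j}-S_{\mathbf j}^{\ne})^2=O(q^{-1/2}).$$

The indices $j_1,\dots,j_k$ of a random seed are independent, and each takes any given value with probability at most $2D/q$. Hence $\mathrm E_I\mathrm E\|S_I-S_I^{\ne}\|_F^2=o(q^2)$, and likewise for $S_I'$. By the first bound in (10), the contribution of $M_I-S_I^{\ne}\otimes S_I'^{\ne}$ to $\Xi$ has mean $o(1)$.

*Step 2: indices shared by the two factors.* We use contraction estimates of the kind found in Nourdin et al. (2010). By (11), every unfolding of $\phi_{\mathbf j}^0$ into a matrix, with at least one mode on each side, has spectral norm at most $p^{-1/2}$.

Multiplication by $1\{\ell_t=\ell_{t'}\}$ does not increase these norms, since this indicator is the mean of $\varepsilon_{\ell_t}\varepsilon_{\ell_{t'}}$ for independent signs. Therefore an entry of $S_I^{\ne}$ has a symmetric coefficient tensor $\phi$ that vanishes on repeated indices, has $\|\phi\|_F\le1$, and has unfoldings of norm $O(p^{-1/2})$. The same holds for the tensor $\phi'$ of an entry of $S_I'^{\ne}$.

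The product of the two entries is
$$\sum_{u=0}^mu!\binom mu^2\sum_{\mathbf a,\mathbf b,\mathbf c}\phi(\mathbf a,\mathbf c)\,\phi'(\mathbf b,\mathbf c)\,s_{\mathbf a}s_{\mathbf b}s_{\mathbf c}^2.$$
Here $\mathbf c$ has length $u$, all indices are distinct, and $s_{\mathbf a}=\prod_ts_{a_t}$. The term $u=0$ is the corresponding entry of $M_I^{\ne}$.

In the other terms write $s_\ell^2=(s_\ell^2-1)+1$. This splits $\mathbf c$ into indices $\mathbf c_1$ that carry $s_\ell^2-1$ and indices $\mathbf c_2$ that are summed out. The resulting coefficients are
$$\psi(\mathbf a,\mathbf b,\mathbf c_1)=\sum_{\mathbf c_2}\phi(\mathbf a,\mathbf c_1,\mathbf c_2)\,\phi'(\mathbf b,\mathbf c_1,\mathbf c_2).$$
There are three cases.

- If $\mathbf c_1$ is empty and $u=m$, the term is the entry of $B_I$.
- If $\mathbf c_1$ is empty and $u<m$, then $\psi$ is a product of two unfoldings, so $\|\psi\|_F=O(p^{-1/2})$.
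- If $\mathbf c_1$ is not empty, the slice $\phi(\cdot,\mathbf c_1,\cdot)$ is part of one row of an unfolding and has norm $O(p^{-1/2})$. The Cauchy–Schwarz inequality again gives $\|\psi\|_F=O(p^{-1/2})$.

Each term in the last two cases is a sum, over distinct indices, of products of independent centred variables with bounded moments. Its $L^{16}$ norm is $O(\|\psi\|_F)$. To see this, decouple by colouring as in Lemma 2 and apply the Marcinkiewicz–Zygmund inequality to one argument at a time.

By the second bound in (10), the contribution of $S_I^{\ne}\otimes S_I'^{\ne}-B_I-M_I^{\ne}$ to $\Xi$ has mean $O\{(Nq^4)^{1/16}p^{-1/2}\}=o(1)$.

*Step 3: distinct indices.* Fix the seeds and $h\ge2$. By Lemma 2, at the cost of a factor depending only on $k$ and $\kappa$, we may replace $(M_{I_a}^{\ne})$ in the $L^h$ norm by $(V_a\otimes V_a')$, where
$$V_a=p^{-1/2}Z^{\mathsf T}\mathrm{diag}(\xi_{a1},\dots,\xi_{ap})\widetilde Z.$$
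Here $Z,\widetilde Z$ are standard Gaussian $p\times q$ matrices, each $\xi_{ai}$ is a product of $k$ independent standard normals, and $Z,\widetilde Z,\xi$ are independent. The family $(V_a')$ has the same form and is independent of $(V_a)$.

For a fixed matrix $U$, the $L^h$ norm of $\|Z^{\mathsf T}U\|_F$ is at most $(\sqrt q+C\sqrt h)\|U\|_F$. Applying this twice, together with the law of large numbers for $p^{-1}\sum_i\xi_{ai}^2$, shows that $\|V_a\|_F$ has $L^h$ norm at most $(1+o(1))q$. Two of the $Nk$ sampled pairs share an index with probability $O(1/q)$. By the first bound in (10), such seeds contribute $o(1)$. For all other seeds, the $\xi_{ai}$ are independent.

Replace $\xi_{ai}$ by $\xi_{ai}1\{\xi_{ai}^2\le N\}$, and do the same in $V_a'$. The removed part has second moment $\omega\le3^k/N\le1/2$. By the same Frobenius estimate, this changes the $L^h$ norm of $\|(V_a\otimes V_a')\|_{\mathcal C}$ by at most $2\sqrt\omega+o(1)$.

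After truncation, $(V_1,\dots,V_N)=Z^{\mathsf T}W$, where $\sqrt p\,W$ has $p$ independent centred rows in $\mathbb R^{Nq}$. These rows have covariance $(1-\omega)I$ and sub-Gaussian norm at most $CN$. By Theorem 4.6.1 of Vershynin (2018), with probability at least $1-2\exp(-t^2)$,
$$\|W\|_2\le1+CN^2(\sqrt{Nq}+t)/\sqrt p.$$
Since $p\ge N^5q$, the $L^h$ norm of $\|W\|_2$ is at most $C+o(1)$.

Given $W$, the Gaussian matrix $Z^{\mathsf T}W$ is a conditional expectation of $\|W\|_2(Z_1,\dots,Z_N)$, where the $Z_a$ are independent standard Gaussian $q\times q$ matrices. The same holds for the primed family. By Jensen's inequality and the third bound in (10), it remains to bound
$$\frac1{Nq}\max_{\varepsilon}\Big\|\sum_a\varepsilon_aZ_a\otimes Z_a'\Big\|_2.$$
Condition on the $Z_a'$ and apply Lemma 3 with $n=q$. For large $q$, the conditional $L^h$ norm is at most
$$\frac{(2^Nq^2)^{1/(2q)}}{Nq}\,C\sqrt{Nq}\,\max_a\|Z_a'\|_2.$$
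The unconditional norm is therefore at most $CN^{-1/2}+o(1)$.

Averaging over the seeds by Minkowski's inequality, we find that $\mathrm E_I\|(M_{I_a}^{\ne})\|_{\mathcal C}$ has $L^h$ norm at most $C'N^{-1/2}+o(1)$. The constant $C'$ depends only on $k$ and $\kappa$, and not on $h$. This variable thus exceeds $2C'N^{-1/2}$ with probability at most $2^{-h}+o(1)$. Since $h$ is arbitrary, Steps 1–3 prove the lemma. ∎

**Proof of Theorem 1.** By (4), applied to each $\widehat B_a/m!$, the rows of $\mathbf B$ have norm at most $m!\sqrt q$ and $\|\mathbf B\|_F\le m!\,q$. For the same reason, the degrees in $G'$ are at most $2(m!/\tau)^2$ and $\mathrm{rank}(P)\le(m!/\tau)^2$.

Thus $(E,F)$ and all listed masks have width bounded by a constant. There are $\exp\{O(p\log p)\}$ masks of that width. By Lemma 4, with probability tending to one, all of them satisfy
$$\|(\widehat A-A)_{GG'}\|_2=O(\sqrt p\log p)=o(\sqrt{pq}).\tag{13}$$
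This gives (5). Fix data satisfying (13) and the conclusion of Lemma 5. We find seeds whose mask satisfies (6).

*Step 1: choice of seeds.* We have $\|B_I\|_F\le m!\,q$, and $\|H\|_F\le q$ on $\mathcal C$. Symmetrization and the contraction inequality for Rademacher averages give
$$\mathrm E_I\sup_{H\in\mathcal C}\Big\{\mathrm E_I|\langle H,B_I\rangle|-\frac1N\sum_a|\langle H,B_{I_a}\rangle|\Big\}\le\frac{2\,m!\,q^2}{\sqrt N}.$$
By Markov's inequality, there are seeds for which this supremum is at most three times the right side and $\|(M_{I_a}-B_{I_a})\|_{\mathcal C}\le3\Xi$. For these seeds, $\|(\widehat B_a-B_{I_a})\|_{\mathcal C}\le6\Xi$.

Also $\mathrm E_I|\langle H,M_I-B_I\rangle|\le q^2\Xi$ for every $H\in\mathcal C$. With $\mu=(7C_*+6\,m!)N^{-1/2}$, it follows that
$$\mathrm E_I|\langle H,M_I\rangle|\le\frac1N\sum_a|\langle H,\widehat B_a\rangle|+\mu q^2\qquad(H\in\mathcal C).\tag{14}$$

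*Step 2: a nonnegative sum.* Let $v$ be supported on $F$ with $|v|_{\max}\le1/\epsilon$, and let $\|w\|^2\le q$. The definition of $M_I$ gives the identity
$$\frac1p\sum_e(\widehat Av)_e^k\,(\widehat Aw)_e^2=\sum_{I=(f_1,\dots,f_k)\in F^k}v_{f_1}\cdots v_{f_k}\,w^{\mathsf T}M_Iw.$$
For $w\ne0$, the matrix $ww^{\mathsf T}/|w|_\diamond^2$ lies in $\mathcal C$. Hence (14) and the Cauchy–Schwarz inequality give
$$\frac1p\sum_e\Big(\frac{(\widehat Av)_e}q\Big)^k\Big(\frac{(\widehat Aw)_e}q\Big)^2\le\Big(\frac{2d}\epsilon\Big)^k\Big(\frac{\|\mathbf B^{\mathsf T}w\|}{q^{3/2}}+\mu|w|_\diamond^2\Big).\tag{15}$$
Every term on the left is nonnegative, since $k$ is even.

Put $c_0=(d/4)\{\epsilon^2/(4d)\}^{k/2+1}$. Choose first $\tau$ and then $N\ge2\cdot3^k$ so that the right side of (15) is less than $c_0$ whenever
$$\|\mathbf B^{\mathsf T}w\|\le\sqrt{2d}\,\tau q^{3/2},\qquad|w|_\diamond\le2D/\epsilon+2(m!/\tau)^3.\tag{16}$$
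These choices depend only on $d,\epsilon,b$ and $\kappa$.

We will use the following consequence of Jensen's inequality and $|E|\le dp$. For any $E'\subset E$,
$$\sum_{e\in E'}y_e^2\ge\epsilon^2p/4\quad\Longrightarrow\quad\sum_{e\in E'}y_e^{k+2}\ge4c_0p.\tag{17}$$

*Step 3: the column pairs.* Suppose that $\|A_{E,F\setminus G'}\|_2>\epsilon\sqrt{pq}$. Let $v$ be a leading right singular vector with $\|v\|^2=q$. By (4), $|v|_{\max}\le1/\epsilon$. By (13), the vector $y=\widehat Av/q$ satisfies $\sum_{e\in E}y_e^2\ge\epsilon^2p/2$.

The support of $v$ indexes at most $2dq$ rows of $\mathbf B$, each of norm less than $\tau\sqrt q$. Thus $w=v$ satisfies (16), and (15) contradicts (17).

*Step 4: the row pairs.* Suppose that $\|A_{E\setminus G,F\cap G'}\|_2>\epsilon\sqrt{pq}$. Define $v$ and $y$ from this matrix in the same way. Then $|v|_{\max}\le1/\epsilon$ and $\sum_{e\in E\setminus G}y_e^2\ge\epsilon^2p/2$.

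Take $w=v-Pv$. It is supported on $G'$ and has $\|w\|^2\le q$. The definition of $P$ gives $\|\mathbf B^{\mathsf T}w\|\le\tau q^{3/2}$. Moreover $Pv=\mathbf B_{G'\cdot}u$ for some $u$ with $\|u\|\le\|v\|/(\tau q)$, so $|Pv|_{\max}\le m!/\tau$. Thus $w$ satisfies (16).

Put $z=\widehat APv/q$. By (13) and the bound on the rank of $P$, we have $\|\widehat A_{G\cdot}P\|_F^2\le2pq$ for large $q$. For $e=(i,i')\notin G$, the value $\|\widehat A_{e\cdot}P\|^2$ is at most its average over the $n_0$ selected pairs with first index $i$. Therefore
$$\sum_{e\in E\setminus G}z_e^2\le\frac D{n_0q}\|\widehat A_{G\cdot}P\|_F^2\le\frac{\epsilon^2p}{16}.$$
The set $E'=\{e\in E\setminus G:|z_e|\le|y_e|/2\}$ consequently has $\sum_{e\in E'}y_e^2\ge\epsilon^2p/4$. On $E'$ we have $(y_e-z_e)^2\ge y_e^2/4$. By (17), the left side of (15) is at least $c_0$, which is again a contradiction.

Steps 3 and 4 prove (6), and Lemma 1 gives (1). The list has at most $q^{2kN}$ members, so the running time is polynomial. ∎

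## Appendix D: The low-degree bound

**Proof of Proposition 1.** Regard a multi-index $\alpha\in\mathbb N^{q\times q}$ as a bipartite multigraph, and let $h_\alpha$ be the corresponding normalized Hermite polynomial. The products $h_\alpha(U)h_\beta(U')$ form an orthonormal basis under $\mathrm P_0$.

Averaging over the signs shows that $\mathrm E_1h_\alpha(U)h_\beta(U')$ vanishes unless all degrees of $\alpha$ are even. In that case it equals $\rho^{|\alpha|}$ times the probability that the two random permutations map $\alpha$ to $\beta$. The squares of these expectations sum to $\rho^{2t}$ over each isomorphism class with $t$ edges.

To count the classes, traverse the components in turn along Euler circuits, each starting at a row vertex. Each step reaches a new vertex, ends a circuit, or returns to one of at most $t$ earlier vertices. So there are at most $(t+2)^t\le(2t)^t$ classes for $t\ge2$, and none for $t=1$. By the Cauchy–Schwarz inequality,
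$$|\mathrm E_1g-\mathrm E_0g|^2\le\mathrm{var}_0(g)\sum_{2\le t\le1/(4\rho^2)}(2t\rho^2)^t\le\mathrm{var}_0(g).\qquad∎$$
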